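# Good LDPC codes become spin glasses in a weak field: distance, pinning, and hidden expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spin-glass order, meaning a shattered and incongruent Gibbs state, has been proved for low-density parity check (LDPC) codes with strong code expansion and no redundant checks. We ask whether the expansion has to be there to begin with. We show that every *good* LDPC code (linear dimension and distance) has spin-glass order with extensive barriers in a uniform field $h$, throughout a low-temperature wedge $e^{-\Theta(1/T)}\le h\le\Theta(T)$. Nothing is assumed about expansion or redundancies. The field can be the cause of the glass: we exhibit good codes whose zero-field relaxation time is bounded in system size at every $T>0$. As a statement about all good codes, the wedge is optimal up to the implied constants. We also prove that every good LDPC code becomes an expander code once a suitable, arbitrarily small fraction of its bits is pinned. Finally, we prove a converse, which gives an exact criterion. An LDPC matrix supports spin-glass order with extensive barriers, for some choice of non-negative couplings and fields, if and only if it has a submatrix of linear size that defines a good expander code.

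## I. Introduction

A glass needs many valleys and high barriers between them. Neither ingredient requires frustration. Sparse ferromagnets with multi-spin interactions, which are the Hamiltonians of LDPC codes, have long been predicted to have both [2, 3].

Placke, Sommers, Breuckmann, Rakovszky and Khemani [1] made this picture rigorous. Their barriers come from *code expansion*, the property that the energy grows linearly with the number of flipped spins up to an extensive scale. Assuming a large expansion coefficient and independent checks, they prove spin-glass order at low temperature. Confinement of the same kind underlies the memory and quantum results of Refs. [4, 5]. Later work has mapped the valleys of one model by cavity and numerical methods [6], and has excluded glassiness in finite dimensions for stabilizer models without local redundancies [7].

In these proofs of glassiness the barriers are a hypothesis, and a much stronger one than a coding theorist usually makes. A good code has many ground states that are far apart, but its rate and distance say nothing about the energy between them. This suggests a question: **is expansion the source of spin-glass order, or is it enough that the code is good?**

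Our answer has three parts.

- **In a weak uniform field, and in a corresponding window of temperatures, every good LDPC code is a spin glass.** At zero field, a good code can be a paramagnet at all $T>0$.
- **Every good LDPC code becomes an expander code when a suitable small fraction of its spins is pinned.**
- **Every sparse ferromagnet that shatters with extensive barriers contains a good expander code as a submatrix.** In this sense the title of Ref. [1] has a converse.

Mean-field theories show that coupling to a reference configuration [8], or pinning particles [9], produces new transitions in systems that are already glass formers. Our theorem needs no glassiness in the unperturbed model. On the coding side, Baspin [10] showed that the connectivity graph of a good code contains large subgraphs that expand, up to logarithmic factors. Graph expansion, however, does not give energy barriers. Chen, Cheng, Li and Mao [11] used random shortening to reduce the bias of a code. We apply the same operation to low-energy excitations.

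Sections II and III fix the definitions. Section IV states the general theorems and explains their mechanisms, and Sec. V treats an example. Complete proofs are in Apps. A–D.

## II. Spin Glass Order

We write configurations as $x\in\mathbb F_2^n$, with spins $\sigma_i=1-2x_i$ and Hamming weight $|x|$. A *ferromagnet* is a Gibbs state
$$\mu(x)=Z^{-1}\exp\Big(-\sum_aK_a\chi_a(x)\Big),\qquad K_a\ge0,\tag{1}$$
where each term $\chi_a(x)\in\{0,1\}$ is the parity of a set of bits. Single-bit terms are magnetic fields. Statements concern sequences of models and hold for all large $n$. Constants do not depend on $n$, and $\beta=1/T$.

We use the notion of order from Ref. [1]. Let $\partial_\eta\Omega$ be the set of configurations outside $\Omega$ and within distance $\eta n$ of it.

**Definition II.1.** A *decomposition* of $\mu$ is a partition of $\mathbb F_2^n$ into components $\Omega_j$ and a junk set $\Lambda$ such that, for some constant $\eta>0$ and some $\Delta(n)\to0$,
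$$\mu(\partial_\eta\Omega_j)\le\Delta\,\mu(\Omega_j)\ \text{ for all }j,\qquad\mu(\Lambda)\le\Delta.$$
With $c$ denoting a positive constant, the decomposition

- has *extensive barriers* if $\Delta\le e^{-cn}$;
- is *shattered* if $\max_j\mu(\Omega_j)\le2^{-cn}$;
- is *incongruent* if the Shannon entropy of its weights exceeds $\log_2N_0$ by at least $cn$, where $N_0$ is the number of ground states.

A model has *spin-glass order* if it has a shattered, incongruent decomposition.

Shattering and incongruence both follow from the single bound $\max_j\mu(\Omega_j)\le2^{-cn}/N_0$, which is what we will prove.

## III. Good Codes and Expander Codes

A matrix $H\in\mathbb F_2^{m\times n}$ defines the code $\mathcal C=\ker H$ and the energy $|Hx|$. A family is *LDPC* if its rows are nonzero and its row and column weights are bounded, so that $m=O(n)$. It is *good*, with parameters $\alpha,\rho>0$ and $0<r<1$, if
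$$m\le\alpha n,\qquad\dim\mathcal C\ge rn,\qquad|x|\ge\rho n\ \text{ for all nonzero }x\in\mathcal C.$$
It is *expanding* if there are constants $\delta,\gamma>0$ such that $|Hx|\ge\gamma|x|$ whenever $|x|\le\delta n$. Expansion implies linear distance.

In a uniform field $h\ge0$ the energy is
$$E_h(x)=|Hx|+h|x|,\tag{2}$$
and we abbreviate $t=\beta h$.

Deleting a row of $H$ switches off a check. Deleting a column *pins* a bit to zero, which coding theorists call shortening. A *submatrix* is the result of any number of these operations.

## IV. Spin Glass Order from Distance

Our first theorem uses only the three parameters of a good code.

**Theorem IV.1 (Spin-glass order in a field).** Let $H$ be good, and fix $T,h>0$ such that
$$\frac\rho4\ln\cosh\frac t2>\alpha(4\beta+1)e^{-\beta}\qquad\text{and}\qquad s:=r-\log_2\frac2{1+e^{-t}}>0.\tag{3}$$
Then the model (2) has spin-glass order with extensive barriers, with components of weight at most $2^{-sn}$. In particular, this holds whenever $T\le1$ and
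$$14\sqrt{\alpha T/\rho}\;e^{-1/(2T)}\le h\le rT.\tag{4}$$

Every sufficiently small $h>0$ therefore produces a glass, at temperatures from $h/r$ up to about $1/(2\ln(1/h))$. The second theorem replaces the weak uniform field by a strong dilute one.

**Theorem IV.2 (Expansion from pinning).** Let $H$ be a good LDPC family, and fix $0<\theta<r$.

1. There are a constant $\gamma>0$ and a set $P$ of at most $\theta n$ bits such that $|Hx|\ge\gamma|x|$ for every $x$ that vanishes on $P$ and has $|x|<\rho n/2$.
2. One can append at most $\theta n$ single-bit checks to $H$ so that the new matrix $H'$ is good and expanding, and the energy $|H'x|$ has spin-glass order with extensive barriers at every sufficiently small $T>0$.

For the converse, call a ferromagnet *supported on $H$* if its terms are rows of $H$ or single bits. The couplings $K_a\ge0$ are arbitrary and may depend on $n$.

**Theorem IV.3 (Exact criterion).** For an LDPC family $H$, the following are equivalent.

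- (a) Some ferromagnet supported on $H$ is shattered with extensive barriers.
- (b) Some ferromagnet supported on $H$ has spin-glass order with extensive barriers.
- (c) $H$ has a submatrix whose kernel has dimension and distance $\Omega(n)$.
- (d) $H$ has an expanding submatrix whose kernel has dimension $\Omega(n)$.

### A. Distance and a weak field imply extensive barriers

A displacement $z$ shorter than half the distance is determined by its syndrome $Hz$. Two thermal configurations have syndromes that differ in only $O(e^{-\beta}n)$ places. Hence only $e^{O(\beta e^{-\beta})n}$ short displacements can ever connect two thermal configurations. A good code may have soft directions, but it has very few of them.

A field suppresses each fixed displacement by a factor of about $e^{-t^2|z|/8}$. Once $t^2\gg\beta e^{-\beta}$, this beats the number of soft directions, and a whole range of distances is forbidden between typical states. Pinning acts similarly, since a small random set of bits meets all the macroscopic soft directions at once. Both arguments are given in App. B.

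### B. Shattering with extensive barriers implies an expanding submatrix

Every ferromagnet is a mixture of uniform measures on the codes obtained by enforcing a random subset $\omega$ of its terms. If $H$ has no good submatrix, each of these codes is almost spanned by light words. A shattering of the spins then induces a shattering of the law of $\omega$. But that law satisfies the FKG lattice condition, and we show that no such measure can shatter. The details are in App. C.

### C. Comments

Theorem IV.1 applies to explicit Sipser–Spielman codes [12] and to good locally testable codes [13], with Hamiltonians that contain no randomness.

In a uniform field the ground state is unique, so incongruence in Theorem IV.1 follows from shattering. Theorem IV.2 retains exponentially many ground states, and the components outnumber them exponentially.

If all rows have weight at most two, the kernel of any submatrix has a basis with disjoint supports, so (c) fails. Thus pairwise Ising ferromagnets of bounded degree never shatter with extensive barriers. The next section shows that three-spin interactions suffice.

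## V. Results on a simple model of two Ising chains

Let $N=4k$, and take $n=9k$ bits $u\in\mathbb F_2^k$ and $y,w\in\mathbb F_2^N$. Given a four-to-one map $\pi_1:[N]\to[k]$ and a permutation $\pi_2$ of $[N]$, the checks are
$$y_j+y_{j-1}+u_{\pi_1(j)},\qquad w_j+w_{j-1}+y_{\pi_2(j)},\qquad1\le j\le N,\tag{5}$$
with $y_0=w_0=0$. This is a repeat-accumulate-accumulate code with all intermediate bits retained. It has rate $1/9$ and no redundancies.

For random $\pi_1,\pi_2$ such codes are known to be good [14], and App. D includes a short proof. They are not expanding, since flipping any interval of $w$ violates at most two checks.

**Theorem V.1 (The edges of the wedge).** Fix any $T>0$.

1. For the model (5) at $h=0$, heat-bath dynamics with unit rate per spin has a spectral gap bounded below uniformly in $n,\pi_1,\pi_2$.
2. For the model (5) with $0\le h\le2^{-14}Te^{-8/T}$, every decomposition has a component of weight $1-o(1)$.
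3. For any LDPC family in which each bit shares checks with at most $g\ge1$ others, the conclusion of part 2 holds when $h>T\ln(2eg)$.

Consider a good family of the form (5) at a fixed low temperature, and raise the field from zero. The Gibbs state first has one dominant component, then shatters in the wedge (4), and finally has one dominant component again. The relaxation time is bounded at $h=0$. In the wedge it is exponential in $n$, because the indicator of a component bounds the gap above by $2n\Delta$.

## VI. Summary and Outlook

Linear rate and distance suffice for spin-glass order after an arbitrarily weak perturbation, at suitable temperatures. Conversely, a sparse ferromagnet can shatter with extensive barriers only if it contains a good expander code.

Three questions remain open. The optimal constant in the exponent of the lower edge, over all good LDPC codes, lies between $1/2$ and $8$. Our converse does not cover decompositions with subextensive barriers. Finally, we have not treated the zero-field Tanner–Ising models simulated in Refs. [1, 6].

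## Appendix A: Preliminaries

### 1. Decompositions and separated sets

Given a decomposition, define its *cores* $G_j=\Omega_j\setminus\bigcup_i\partial_\eta\Omega_i$, and let $G=\bigcup_jG_j$. Definition II.1 gives
$$\operatorname{dist}(G_i,G_j)>\eta n\quad(i\ne j),\qquad\mu(G^c)\le2\Delta.\tag{A1}$$
In the other direction, we use the standard passage from forbidden distances to clusters [15].

**Lemma A.1.** Suppose that $\mu(G^c)\le e^{-cn}$ and that no two points of $G$ have distance in $[\rho n/4,\rho n/2)$. Then $\mu$ has a decomposition with extensive barriers whose components have diameter less than $\rho n/4$.

*Proof.* By the triangle inequality, being at distance less than $\rho n/4$ is an equivalence relation on $G$. Distinct classes are at least $\rho n/2$ apart. For $\eta=\rho/5$, their boundaries are therefore disjoint subsets of $G^c$. So the classes with $\mu(\partial_\eta\Omega)>e^{-cn/2}\mu(\Omega)$ have total weight at most $e^{-cn/2}$. Put these classes and $G^c$ into $\Lambda$. ∎

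### 2. Ferromagnets are mixtures of codes

We use the Fortuin–Kasteleyn expansion [16], based on
$$e^{-K\chi}=e^{-K}+(1-e^{-K})\,\mathbf 1[\chi=0].\tag{A2}$$
For a set $\omega$ of terms, let $\mathcal C_\omega=\{x:\chi_a(x)=0\text{ for all }a\in\omega\}$. By (A2), a sample of (1) is obtained by drawing $\omega$ from
$$\phi(\omega)\propto|\mathcal C_\omega|\prod_{a\in\omega}(1-e^{-K_a})\prod_{a\notin\omega}e^{-K_a},\tag{A3}$$
and then drawing $x$ uniformly from $\mathcal C_\omega$.

In the next lemma, (i) and (ii) are inequalities of Griffiths type [17], and (iii) is a Bhattacharyya bound.

**Lemma A.2.** Let $S$ be a set of terms of a ferromagnet, and let $Z_S$ be the partition function with these terms deleted. Then

- (i) $\mu(\chi_a=1\text{ for all }a\in S)\le\prod_{a\in S}e^{-K_a}$;
- (ii) $Z\ge Z_S\prod_{a\in S}\frac12(1+e^{-K_a})$;
- (iii) for every $z$, $\ \mu\{x:\mu(x+z)\ge\mu(x)\}\le\prod_{a:\chi_a(z)=1}1/\cosh(K_a/2)$.

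*Proof.* Let $\mu_S$ be the ferromagnet with $S$ deleted, and let $A\subseteq S$. Under the uniform measure on a subspace, $\chi_A=(\chi_a)_{a\in A}$ is uniform on a subspace of $\mathbb F_2^A$. Since $\mu_S$ is a mixture of such measures, $0$ is a most likely value of $\chi_A$ under $\mu_S$. In particular, $\mu_S(\chi_A=0)\ge2^{-|A|}$.

For (i), the probability is at most
$$\frac{\mu(\chi_S=\mathbf 1)}{\mu(\chi_S=0)}=\frac{\mu_S(\chi_S=\mathbf 1)}{\mu_S(\chi_S=0)}\prod_{a\in S}e^{-K_a}\le\prod_{a\in S}e^{-K_a}.$$

For (ii), expand $Z/Z_S=\mathbb E_{\mu_S}\prod_{a\in S}e^{-K_a\chi_a}$ using (A2), and apply $\mu_S(\chi_A=0)\ge2^{-|A|}$ to each term.

For (iii), take $S=\{a:\chi_a(z)=1\}$. Each term in $S$ is violated by exactly one of $x$ and $x+z$, and the other terms agree on the two. The probability is therefore at most
$$\sum_x\sqrt{\mu(x)\mu(x+z)}=\frac{Z_S}Z\prod_{a\in S}e^{-K_a/2}.$$
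Now apply (ii). ∎

## Appendix B: Spin Glass Order and Expansion from Distance

Both proofs use the fact that $H$ is injective on $\{z:|z|<\rho n/2\}$. Indeed, two such vectors with equal syndromes differ by a codeword of weight less than $\rho n$. We also use the elementary bound
$$\#\{v\in\mathbb F_2^m:|v|\le J\}\le\lambda^{-J}(1+\lambda)^m\le\lambda^{-J}e^{\alpha\lambda n},\qquad0<\lambda\le1.\tag{B1}$$

### 1. Proof of Theorem IV.1

*Typical syndromes are light.* Let $\epsilon=2\alpha e^{-\beta}$. The number $2^{|Hx|}$ counts the sets of checks that are all violated by $x$. Lemma A.2(i) thus gives $\mathbb E_\mu2^{|Hx|}\le(1+e^{-\beta})^m\le e^{\epsilon n/2}$. By Markov's inequality,
$$\mu(|Hx|>\epsilon n)\le(\sqrt e/2)^{\epsilon n}.$$

*There are few soft directions.* Let
$$\mathcal Z=\{z:\rho n/4\le|z|<\rho n/2,\ |Hz|\le2\epsilon n\}.$$
Injectivity and (B1) with $\lambda=e^{-\beta}$ give $|\mathcal Z|\le\exp[\alpha(4\beta+1)e^{-\beta}n]$.

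*The field removes them.* Define
$$G=\{x:|Hx|\le\epsilon n,\ \text{ and }\mu(x+z)<\mu(x)\text{ for all }z\in\mathcal Z\}.$$
Each $z\in\mathcal Z$ flips at least $\rho n/4$ field terms, each with coupling $t$. By Lemma A.2(iii),
$$\mu(G^c)\le(\sqrt e/2)^{\epsilon n}+|\mathcal Z|\cosh(t/2)^{-\rho n/4}.$$
This is exponentially small by the first condition in (3).

Suppose that $x,x'\in G$ have distance in $[\rho n/4,\rho n/2)$. Then $x+x'\in\mathcal Z$, so each of them is strictly more probable than the other, which is impossible. Lemma A.1 therefore gives a decomposition with extensive barriers.

*The components are small.* A component has diameter less than the code distance, so it contains at most one configuration with any given syndrome. Let $Z_0$ be the partition function at $h=0$. Then
$$\mu(\Omega_j)\le\frac1Z\sum_{v\in\operatorname{im}H}e^{-\beta|v|}=\frac{Z_0}{|\mathcal C|\,Z}\le2^{-rn}\Big(\frac2{1+e^{-t}}\Big)^n=2^{-sn},$$
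by Lemma A.2(ii) applied to the field terms. The only ground state is $x=0$, so this proves spin-glass order.

*The wedge.* Assume (4) and $T\le1$. Then $t\le r<1$, and $(1+e^{-t})/2\ge e^{-t/2}$ gives $s\ge r-t/(2\ln2)>0$. For $t\le1$ we have $\ln\cosh(t/2)\ge t^2/9$. Hence
$$\frac\rho4\ln\cosh\frac t2\ge\frac{196}{36}\,\alpha\beta e^{-\beta}>\alpha(4\beta+1)e^{-\beta}.\qquad∎$$

### 2. Proof of Theorem IV.2

*Part 1.* Let $a=\min(\theta,\rho)/4$. Choose $0<\gamma<1$ so small that $\gamma(\alpha+\ln(1/\gamma))<a\theta/2$, and set
$$\mathcal Z=\{z:an\le|z|<\rho n/2,\ |Hz|\le\gamma n\}.$$
Injectivity and (B1) with $\lambda=\gamma$ give $|\mathcal Z|\le\exp[\gamma(\alpha+\ln(1/\gamma))n]$.

Sample $\lfloor\theta n/2\rfloor$ bits independently and uniformly. They miss the support of a given $z\in\mathcal Z$ with probability at most $e^{-a\lfloor\theta n/2\rfloor}$. By a union bound, some set $P_0$ of at most $\theta n/2$ bits meets the support of every $z\in\mathcal Z$.

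Call $x$ *soft* if it vanishes on $P_0$, has $|x|<\rho n/2$, and has $|Hx|<\gamma|x|$. A soft vector is nonzero. It has weight less than $an$, since otherwise it would lie in $\mathcal Z$.

Take a maximal family of soft vectors with disjoint supports. If their total weight were at least $an$, some partial sum would have weight in $[an,2an)$. As $2a\le\rho/2$, that sum would be soft by the triangle inequality, a contradiction.

Let $P$ be the union of $P_0$ and these supports. Then $|P|\le\theta n$. By maximality, no soft vector vanishes on $P$, which is the claim.

*Part 2.* Take $P$ and $\gamma$ from part 1, with $\theta/2$ in place of $\theta$. The code $\mathcal C_P=\{x\in\mathcal C:x_P=0\}$ has dimension at least $(r-\theta/2)n\ge\theta n/2$. So there is a set $Q$ of $\lfloor\theta n/2\rfloor$ bits for which the restriction $\mathcal C_P\to\mathbb F_2^Q$ is onto. Append the checks $x_i$ for $i\in P\cup Q$ to obtain $H'$. Its kernel has dimension at least $(r-\theta)n$.

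Let $b$ bound the column weights of $H$, and let $|x|<\rho n/2$. Applying part 1 to $x$ with its bits in $P$ set to zero gives
$$\gamma(|x|-|x_P|)\le|Hx|+b|x_P|.$$
Hence $|H'x|\ge\gamma'|x|$ with $\gamma'=\gamma/(b+1)$. So $H'$ is good and expanding.

The set $G=\{x:|H'x|<\gamma'\rho n/8\}$ therefore has no distances in $[\rho n/4,\rho n/2)$. Since $Z\ge1$, we have $\mu(G^c)\le2^ne^{-\beta\gamma'\rho n/8}$. Thus Lemma A.1 applies for all large $\beta$.

Condition on a coset of $\mathcal C_P$. Only the terms in $Q$ vary on it, and each pattern on $Q$ occurs exactly $N_0=|\ker H'|$ times. Every configuration therefore has conditional probability at most $(1+e^{-\beta})^{-|Q|}/N_0$. A component meets each coset at most once, so its weight obeys the same bound. This proves shattering and incongruence. ∎

## Appendix C: Expansion from Shattering

### 1. FKG measures do not shatter

A probability measure $\phi$ on subsets of $[M]$, with $M\ge1$, satisfies the *lattice condition* if $\phi(\omega)\phi(\omega')\le\phi(\omega\cup\omega')\phi(\omega\cap\omega')$ for all $\omega,\omega'$. The four functions theorem [18] then states that, for any families $A,A'$,
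$$\phi(A)\phi(A')\le\phi(A\vee A')\,\phi(A\wedge A').\tag{C1}$$
Here $A\vee A'$ and $A\wedge A'$ are the families of pairwise unions and intersections.

The measure (A3) satisfies the lattice condition, because $\mathcal C_{\omega\cup\omega'}=\mathcal C_\omega\cap\mathcal C_{\omega'}$ and $\mathcal C_{\omega\cap\omega'}\supseteq\mathcal C_\omega+\mathcal C_{\omega'}$.

**Lemma C.1.** Let $\phi$ satisfy the lattice condition, and let $L\ge1$ be an integer. Let $A_1,A_2,\dots$ be families such that sets from different families differ in at least $M/L$ elements. Then some $A_j$, or the complement of their union, has weight greater than $\tau=16^{-4^L}$.

*Proof.* Suppose not. Let $U_i=\{\omega:|\omega|\ge iM/(2L)\}$ and $u_i=\phi(U_i)$. We show that $u_i\ge16^{1-2^i}$ for $0\le i\le2L+1$. This is a contradiction, since $U_{2L+1}$ is empty.

The case $i=0$ is trivial. Assume the bound for some $i\le2L$, so that $u_i\ge4\tau$. Collect the families $A_j\cap U_i$ one at a time until their union $A$ has weight at least $u_i/4$. Then $\phi(A)\le u_i/4+\tau$. The union $A'$ of the remaining ones has weight at least $3u_i/4-2\tau\ge u_i/4$.

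For $\omega\in A$ and $\omega'\in A'$,
$$|\omega\cup\omega'|=\tfrac12\big(|\omega|+|\omega'|+|\omega\triangle\omega'|\big)\ge(i+1)M/(2L).$$
So $A\vee A'\subseteq U_{i+1}$, and (C1) gives $u_{i+1}\ge u_i^2/16\ge16^{1-2^{i+1}}$. ∎

### 2. Proof of Theorem IV.3

*(a) implies (c).* Take the cores (A1). Choose a constant $\epsilon>0$ such that $\mu(G^c)$ and all the $\mu(G_j)$ are at most $2^{-5\epsilon n}$. Let $V_\omega$ be the span of the words of $\mathcal C_\omega$ of weight at most $\eta n$. We claim that for each large $n$, some $\omega$ has
$$\dim\mathcal C_\omega-\dim V_\omega>\epsilon n.\tag{C2}$$

Suppose not. Call $\omega$ *clean* if at most a fraction $2^{-4\epsilon n}$ of $\mathcal C_\omega$ lies outside $G$. By Markov's inequality, the unclean sets have $\phi$-weight at most $2^{-\epsilon n}$. For clean $\omega$, at most a fraction $2^{-3\epsilon n}$ of $V_\omega$ lies outside $G$.

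Fix a clean $\omega$, and a basis of $V_\omega$ consisting of words of weight at most $\eta n$. Draw two independent uniform elements of $V_\omega$, and turn one into the other by replacing one basis coefficient at a time. This path has at most $n+1$ points, each uniform on $V_\omega$, and its steps have length at most $\eta n$. If the path stays in $G$, its endpoints lie in the same core.

The probability that the endpoints lie in the same core is at most the largest fraction of $V_\omega$ occupied by one core. Hence a single core $G_{j(\omega)}$ contains all but a fraction $(n+1)2^{-3\epsilon n}$ of $V_\omega$.

Let $A_j$ be the family of clean $\omega$ with $j(\omega)=j$. For such $\omega$, the core $G_j$ contains at least a fraction $2^{-\epsilon n-1}$ of $\mathcal C_\omega$. Therefore
$$\phi(A_j)\le2^{\epsilon n+1}\mu(G_j)\le2^{1-4\epsilon n}.$$

Next, let $\omega,\omega'$ be clean with $|\omega\triangle\omega'|\le\epsilon n$. The space $V_\omega\cap\mathcal C_{\omega'}$ has codimension at most $\epsilon n$ in $V_\omega$. Also, $V_{\omega'}$ has codimension at most $\epsilon n$ in $\mathcal C_{\omega'}$. So $V_\omega\cap V_{\omega'}$ has codimension at most $2\epsilon n$ in $V_\omega$, and likewise in $V_{\omega'}$.

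Each of $G_{j(\omega)}$ and $G_{j(\omega')}$ then misses at most a fraction $(n+1)2^{-\epsilon n}<1/2$ of this intersection. The two cores overlap, so $j(\omega)=j(\omega')$.

Sets from different $A_j$ thus differ in more than $\epsilon n$ elements. There are $M=m+n=O(n)$ terms, so Lemma C.1 applies with a constant $L$. This contradicts our exponentially small bounds on the weights, and proves (C2).

Take $\omega$ as in (C2). Choose a set $P$ of $\dim V_\omega$ bits for which the restriction $V_\omega\to\mathbb F_2^P$ is bijective, and let
$$\mathcal C'=\{x\in\mathcal C_\omega:x_P=0\}.$$
This code has dimension greater than $\epsilon n$. It meets $V_\omega$ only in $0$, so its distance exceeds $\eta n$. Its constraints are rows of $H$ and conditions $x_i=0$. It is therefore the kernel of a submatrix of $H$, padded with zeros.

*(c) implies (b).* Keep the rows of $H$ that occur in the submatrix, and append a single-bit check for each deleted column. This is a good family on $n$ bits. Theorem IV.1 then gives the required ferromagnet supported on $H$.

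*The remaining implications.* Clearly (b) implies (a). Theorem IV.2(1), applied to the submatrix, shows that (c) implies (d). Expansion implies linear distance, so (d) implies (c). ∎

## Appendix D: The two-chain model and the edges of the wedge

### 1. The code is good

Let $v\in\mathbb F_2^N$ be uniform of weight $a\ge1$, and let $Av$ be its sequence of partial sums. Then $Av$ has $a_+=\lceil a/2\rceil$ runs of ones, of which $a_-=\lfloor a/2\rfloor$ end before position $N$. It is determined by all the run lengths and the starting points of those $a_-$ runs. Using $\binom Na\ge N^a/(e^aa!)$, we obtain for $0<b\le N$
$$\Pr(|Av|\le b)\le\frac{b^{a_+}N^{a_-}}{a_+!\,a_-!}\cdot\frac{e^aa!}{N^a}\le(2e)^a(b/N)^{a/2}\le(30b/N)^{a/2}.$$

Choose $\pi_1,\pi_2$ independently and uniformly, and set $\kappa=10^{-3}$. Sum over $j=|u|\ge1$ and $b=|y|\ge1$. The expected number of nonzero codewords of weight at most $\kappa N$ is at most
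$$\sum_{1\le b\le\kappa N}(30\kappa)^{b/2}\sum_{j\ge1}\binom kj\Big(\frac{30b}N\Big)^{2j}\le\frac{225}N\sum_{b\ge1}b^2\big(e^{225\kappa}\sqrt{30\kappa}\big)^b=O(1/N).$$
We bounded the inner sum by $e^X-1\le Xe^X$, with $X=225b^2/N\le225\kappa b$. So the code is good with high probability.

### 2. Proof of Theorem V.1(1)

Write $\nabla_iF(x)=F(x+e_i)-F(x)$. Each bit is in at most four checks, so the flip rates are bounded below. It suffices to prove
$$\operatorname{Var}F\le C\sum_i\mathbb E(\nabla_iF)^2\tag{D1}$$
with $C$ depending only on $\beta$.

We use the following result [19]. Let $c_{ij}$ be the largest total variation change in the conditional law of spin $i$ caused by flipping spin $j$. If $\max_i\sum_jc_{ij}\le1-c$ with $c>0$, then the heat-bath gap is at least $c$.

Suppose that (D1) holds for the law of some bits $v$. Append a chain $w$ with checks $s_j=w_j+w_{j-1}+v_{\pi(j)}$, where $\pi$ is at most four-to-one. The law of $v$ is unchanged, and given $v$ the $s_j$ are independent. We show that (D1) persists with a larger constant.

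Given $v$, the bits $w$ form an Ising chain with $\max_i\sum_jc_{ij}\le\tanh\beta<1$. Hence
$$\operatorname{Var}(F\mid v)\le C_1(\beta)\sum_j\mathbb E[(\nabla_{w_j}F)^2\mid v].\tag{D2}$$

Let $\bar F(v)=\mathbb E[F\mid v]$. Flipping $v_i$ multiplies the conditional law of $w$ by
$$R_i=\prod_{j:\pi(j)=i}e^{-\beta(1-2s_j)}.$$
Given $v$, the $R_i$ are independent, have mean one, and are at most $e^{4\beta}$. Moreover,
$$\nabla_i\bar F=\mathbb E[R_i\nabla_{v_i}F\mid v]+\operatorname{Cov}(F,R_i\mid v).$$
Bessel's inequality for the orthogonal variables $R_i-1$ gives
$$\sum_i(\nabla_i\bar F)^2\le2e^{8\beta}\Big(\sum_i\mathbb E[(\nabla_{v_i}F)^2\mid v]+\operatorname{Var}(F\mid v)\Big).\tag{D3}$$

Now write $\operatorname{Var}F=\mathbb E\operatorname{Var}(F\mid v)+\operatorname{Var}\bar F$. Applying (D1) to $\bar F$, followed by (D3) and (D2), proves (D1) for the joint law. The model (5) arises from independent uniform bits $u$ by two such steps. ∎

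### 3. Exchanging two replicas

The other two parts use a version of the replica exchange from disagreement percolation [20].

**Lemma D.1.** Let $\xi=(\xi_i)_{i\le n}$ be a finitely valued random configuration, and let $x(\xi)$ have law $\mu$. Let $\xi'$ be an independent copy. Suppose that each possible pair $(\xi,\xi')$ determines a partition of the sites into blocks $B$, and numbers $I_B\ge0$, with these properties:

- Exchanging $\xi$ and $\xi'$ on a block preserves the probability of the pair, the partition, and all the numbers $I_B$.
- The exchange on $B$ changes at most $I_B$ bits of $x(\xi)$.
- $\mathbb E\sum_BI_B=O(n)$ and $\mathbb E\max_BI_B^2=O(n)$.

Then every decomposition of $\mu$ has a component of weight $1-o(1)$.

*Proof.* Fix $\zeta>0$. By Markov's inequality, there is a constant $C$ such that $\sum_BI_B\le Cn$ and $\max_BI_B\le\eta n/2$ with probability at least $1-\zeta$.

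On this event, sort the blocks greedily into $L=\lceil2C/\eta\rceil+1$ groups, possibly empty, each with total $I_B$ at most $\eta n$. Otherwise put all blocks in the first group. Use a rule that depends only on the partition and the $I_B$.

Exchanging the first $l$ groups is a measure-preserving involution. The resulting first configuration $x^l$ therefore has law $\mu$, and $x^0,x^L$ are independent. By (A1), these two lie in the same core with probability at least $1-\zeta-2(L+1)\Delta$. This probability is at most $\max_j\mu(\Omega_j)$. Let $n\to\infty$ and then $\zeta\to0$. ∎

### 4. Proof of Theorem V.1(3)

Take $\xi=x$, and call two bits adjacent if they share a check. The blocks are the connected components of $\{i:x_i\ne x_i'\}$, together with singletons elsewhere. Set $I_B=|B|$, so that $\sum_BI_B=n$.

A check meets at most one component, so an exchange preserves $E_h(x)+E_h(x')$. It also preserves the disagreement set.

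By Lemma A.2(i), the replicas disagree on all of a set $S$ with probability at most
$$\sum_{A\subseteq S}\mu(x_A=\mathbf 1)\,\mu(x_{S\setminus A}=\mathbf 1)\le(2e^{-t})^{|S|}.$$
At most $(eg)^j$ connected sets of size $j$ contain a given bit. So for $t>\ln(2eg)$,
$$\mathbb E\sum_B|B|^2\le n\Big(1+\sum_{j\ge1}j\,(2ge^{1-t})^j\Big)=O(n),$$
and Lemma D.1 applies. ∎

### 5. Proof of Theorem V.1(2)

*A representation of the Gibbs state.* In (5), the *parents* of $y_j$ or $w_j$ are the other bits of the check in which it is written first. The bits of $u$ have no parents. Arrows from each site to its parents form an acyclic graph.

At each site $i$, let $\xi_i$ record three independent variables:

- a uniform bit;
- whether $i$ is *cut*, which has probability $2/(1+e^\beta)$, or probability one for sites of $u$;
- whether $i$ is *pinned*, which has probability $1-e^{-t}$.

Set $x_i$ equal to the uniform bit if $i$ is cut, and to the sum of its parents otherwise. Then $u$ is uniform, and the checks are violated independently with probability $1/(1+e^\beta)$. This is the zero-field Gibbs state.

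Now condition on $x_i=0$ at every pinned site. This multiplies the weight of $x$ by $e^{-t|x|}$, so $x(\xi)$ has law $\mu$. Given $x$, all cuts and pins are independent. A site is cut with probability at least $e^{-\beta}$, and pinned with probability at most $t$.

For two replicas, call a site *closed* if it is cut in both, and *marked* if it is pinned in at least one. Given $(x,x')$, all these events are independent. A site is closed with probability at least $q=e^{-2\beta}$, and marked with probability at most $2t$.

*The blocks.* A directed path is *open* if none of its sites, except possibly the last, is closed. Let the *cone* $D_i$ be the set of sites reached from $i$ by open paths, including $i$ itself. In either replica, $x_i$ is determined by $\xi$ on $D_i$.

Take the finest partition in which the cone of every marked site lies within one block, and set $I_B=\#\{i:D_i\cap B\ne\emptyset\}$.

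An exchange on a block preserves the closed sites, the marked sites and the unconditioned product weight. It also preserves the conditioning. Indeed, on the cone of a marked site, each new replica agrees entirely with one old replica. The first two hypotheses of Lemma D.1 therefore hold.

*Counting paths.* A directed path runs along $w$, then along $y$, and may end with one step into $u$, with any of these stages possibly absent. Hence at most $4(\ell+1)$ directed paths with $\ell$ steps have a given start, and the same bound holds for a given end. Put
$$W=\sum_{\ell\ge0}4(\ell+1)(1-q)^{\ell/4}\le64/q^2=64e^{4\beta}.$$
A path with $\ell$ steps is open with probability at most $(1-q)^\ell$. So $\mathbb E\sum_BI_B\le\sum_i\mathbb E|D_i|\le Wn$.

Next, $\max_BI_B^2$ is at most the number of pairs $(i,j)$ whose cones meet a common block. Each such pair is joined by a chain $i=i_0,\dots,i_L=j$, with $L\ge1$, whose interior sites are marked and whose consecutive cones intersect. In a shortest chain, the interior sites are distinct and nonconsecutive cones are disjoint.

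For each consecutive pair, choose two open paths to a common site of their cones. This gives $2L$ paths. Every site lies in at most two cones of the chain, and each cone supplies at most two paths. So every site lies on at most four paths.

Fix such a system of paths, with $\ell$ steps in total. For it to occur, $L-1$ distinct sites must be marked and at least $\ell/4$ distinct sites must not be closed. This has probability at most $(2t)^{L-1}(1-q)^{\ell/4}$. Sum over $i_0$ and over the paths, followed alternately forwards and backwards. We obtain
$$\mathbb E\max_BI_B^2\le n\sum_{L\ge1}(2t)^{L-1}W^{2L}.$$
For $t\le2^{-14}e^{-8\beta}$ we have $2tW^2\le1/2$, so this is $O(n)$. Lemma D.1 completes the proof. ∎
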